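# NO SCALING SCHEDULE MAKES THE JACOBI TRANSPORTATION AUCTION POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the transportation auction of Bertsekas and Castañón, all sources with unassigned supply bid at once, and each sink keeps the highest offers. We show that ε-scaling does not make this algorithm polynomial. We construct problems with $O(m^4)$ nodes and $O(m)$-bit data that need at least $2^m$ iterations under every scaling schedule that reaches one third of the largest absolute cost. The prices start at zero, each phase starts with zero flow, and ε is constant within a phase. For the initial ε proposed by Bertsekas and Castañón, we also give networks of degree three on which every bidding order needs a cubic number of iterations. Finally, we show that simultaneous bidding becomes polynomial if ε is raised slightly whenever the unassigned supply halves.

## 1. Introduction

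In this paper, we determine limits on the performance of the transportation auction of Bertsekas and Castañón [3]. The problem has $N$ sources, $M$ sinks, total supply $U$, and integer costs of largest absolute value $C$. We write $n=M+N$ and $K=\min\{M,N\}$.

With a fixed ε, auction algorithms can be slow because of price wars [3,10]. The usual remedy is ε-scaling, which solves an assignment problem with $A$ arcs in $O(NA\log(NC))$ time [5]. It also leads to polynomial methods for minimum cost flow [4,5,8]. For transportation, [3] states that its algorithm can be used, with scaling and suitable data structures, to construct an $O(n^3\log(CK))$ method. It is natural to expect that scaling alone makes the algorithm polynomial, and that a good bidding order recovers the advantage of the assignment auction on sparse networks. We show that both expectations are false.

Our main result (proposition 5) concerns the Jacobi algorithm of [3, section 4], started from zero prices. A single problem forces $2^{\Omega(n^{1/4})}$ iterations, and also $\Omega(U/\log^4U)$ iterations, for every sequence of values of ε that reaches $C/3$. The sequence may be random, or chosen with full knowledge of the problem. The construction makes the auction compute binary digits of its own ε and then assemble a cycle on which the price increments are exponentially small.

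The effect comes from the way a sink merges simultaneous offers. We do not claim it for the object-by-object algorithm AUCTION-SOP of [3], or for the code TRANSAUCTION, whose details are not given there. However, for the initial value $\epsilon=C/2$ of [3], every bidding order can be forced to take $\Omega(n^3)$ iterations on a sparse network (proposition 6). In the other direction, a rule that increases ε within a phase brings the Jacobi algorithm down to $O(nK\log(2U)\log(2CK))$ iterations (proposition 7). Such *adaptive scaling* appears as a heuristic in [2,3].

The closest earlier idea known to us is that, in the ε-relaxation method, a small surplus can go many times around a cycle of admissible arcs [5,6]. That method avoids such cycles by its initialization, whereas our cycles arise from zero flow. Cheriyan and Maheshwari [7] give polynomial lower bounds for particular selection rules in preflow-push methods, and Konrad et al. [9] give a quadratic lower bound for a matching auction. Walsh and Dieci [11] observe experimentally that an implementation of AUCTION-SOP with explicit unit copies slows down as $U$ grows. We know of no earlier superpolynomial lower bound for an auction algorithm that holds for every scaling schedule.

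Section 2 describes the algorithm, and section 3 shows the effect on nine nodes. Sections 4 and 5 prove the two lower bounds. Section 6 analyzes adaptive scaling.

## 2. The transportation auction

Source $i$ has integer supply $\alpha_i$ and can ship to the sinks $j\in A(i)$ at cost $c_{ij}$, which is $-a_{ij}$ in the notation of [3]. Sink $j$ has integer demand $\beta_j$. We assume that the problem is feasible, that $|A(i)|\ge2$, and that $\alpha_i<\sum_{j\in A(i)}\beta_j$.

We regard sink $j$ as $\beta_j$ *units*. A *free* unit carries the initial price of the sink. The $f_{ij}$ units held by source $i$ form a *lot* with price $h_i-c_{ij}$, where $h_i$ is the *level* of $i$. The lowest price of a unit of $j$ is denoted $p_j$. The *expense* of a unit of $j$ for source $i$ is its price plus $c_{ij}$. The *deficit* of $i$ is $e_i=\alpha_i-\sum_jf_{ij}$.

In each iteration, a nonempty set of sources with positive deficit bids. In the *Jacobi* algorithm, all of them do. Ties are broken arbitrarily among lots, and the free units of a sink count as one lot.

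BIDDING

Bidder $i$ *selects* the $e_i$ units of least expense that it does not hold. Let $w_i$ be the least expense of a unit that it neither holds nor selects. There is one exception. If all its held and selected units lie in one sink, we call that sink *exempt*, and $w_i$ is the least expense outside it. The bidder sets

$$h_i=w_i+\epsilon,$$

and offers the price $h_i-c_{ij}$ for the quantity that it holds or selects in each sink $j$.

ASSIGNMENT

Sink $j$ keeps the $\beta_j$ units of highest price among the offers, the lots of sources that did not bid, and its free units.

Two points in the printed text of [3, section 4] need interpretation. We give $w_i$ its meaning from section 3 of that paper, and we let the lot of a source that does not bid stand at its price.

A *phase* starts with zero flow and ends when all deficits vanish. A *schedule* is a finite sequence of positive real numbers, giving one value of ε for each phase. The first phase starts with zero prices, and every later phase starts with the final prices $p_j$ of its predecessor. Adding a constant to all costs of a source, or to all prices in a connected component, does not change the flows generated.

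The following facts are the analogue of [3, proposition 2].

PROPOSITION 1

Suppose that ε does not decrease during a phase. Then:

(a) Every unit selected by $i$ has expense at most $w_i$.

(b) Levels and the prices $p_j$ do not decrease.

(c) After a bid of $i$, we have $c_{ij}+p_j\ge w_i$ for every nonexempt $j\in A(i)$, until its next bid.

*Proof*

Part (a) is immediate. We prove (b) and (c) by induction. If a bidder selects a unit in a sink that was not exempt at its previous bid, then $w_i$ does not decrease, by (a) and (c). Otherwise the same sink is exempt again, and (c) gives the same conclusion. Thus levels do not decrease, and no offer to $j$ is below $p_j$.

For (c), consider the units offered for by $i$ and the units that it neither holds nor selects. Together they give the sink $\beta_j$ candidates of price at least $w_i-c_{ij}$. Q.E.D.

It follows that the algorithm maintains ε-complementary slackness (ε-CS):

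$$f_{ij}>0\ \Rightarrow\ c_{ij}+p_j\le c_{ik}+p_k+\epsilon\quad\text{for all }k\in A(i).\tag{1}$$

Free units are always displaced first. Their number equals the total deficit and never increases.

## 3. Collisions between simultaneous bids

Suppose that two sources select the same cheap lot. The sink may accept both offers by displacing a second lot, which one of them outbids by much less than ε. This cannot happen in AUCTION-SOP, where the two bids compete for the same objects.

For an integer $E\ge3$, consider the following costs, where a dash denotes a missing arc.

| Source | Sink 0 | Sink 1 | Sink 2 | Sink 3 | Supply |
|---|---|---|---|---|---|
| $S$ | $0$ | – | – | $2E$ | $2E+1$ |
| $D_1$ | – | $0$ | – | $1$ | $E$ |
| $D_2$ | – | – | $0$ | $1$ | $E$ |
| $P_1$ | $-1$ | $0$ | $E-1$ | $2E$ | $2E+1$ |
| $P_2$ | $-1$ | $E-1$ | $0$ | $2E$ | $2E+1$ |
| Demand | $2E+1$ | $2E$ | $2E$ | $2E+2$ | |

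PROPOSITION 2

On this problem, with zero initial prices and $\epsilon=C/2=E$, the Jacobi algorithm takes more than $E=(U-3)/8$ iterations.

*Proof*

In iteration 1, $S$ wins sink 0 against $P_1$ and $P_2$ at price $3E$, and $D_k$ takes half of sink $k$ at price $E+1$.

In iteration 2, $P_k$ selects the free halves of sinks 1 and 2, and one unit of the lot of $D_k$. Its level becomes $2E+1$. Sink 1 receives offers for $E+1$ units at price $2E+1$ and for $E$ units at price $E+2$, so $D_1$ loses its whole lot. The same happens at sink 2. In the next iteration both sources $D_k$ move to sink 3.

We claim that for $1\le t\le E-1$, after iteration $t+1$, source $P_k$ has deficit one and holds

- $E+t$ units of sink $k$ at price $2E+t$, and
- $E-t$ units of sink $3-k$ at price $E+1+t$.

This is true for $t=1$. If it is true for some $t\le E-2$, then $P_k$ selects one unit of its rival's lot in sink $k$, at expense $E+1+t<2E$. That lot has a second unit, so the new level is $2E+1+t$. This gives the claim for $t+1$. Q.E.D.

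Whenever a sink receives offers in this example, every holder that does not bid is completely outbid. The example is therefore independent of our interpretation of standing lots.

## 4. A problem that is hard for every schedule

The costs in section 3 are matched to one value of ε. We now remove this dependence. We first build a *program* that adapts itself to every ε in a short interval. We then enclose it in a network that stays at rest while ε is larger, and finally cover a long range of values with such networks.

Fix $m\ge2$, and put $T=2^m$, $H=T+2$ and $g=100mT$. For a positive multiple $u$ of $g$, define the integers

$$\omega=\frac{u}{100m},\qquad d_l=\frac{(m+1)\omega}{2^l},\quad l=0,\dots,m.$$

We write $x\approx y$ if $|x-y|<u/4$.

THE PROGRAM

The program is designed for

$$\epsilon=4u+\eta,\qquad0\le\eta\le\omega.\tag{2}$$

Its sources are setters, comparators, cycle sources and a starter. We analyze the Jacobi algorithm under four conditions, which will be enforced afterwards.

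(i) Each program sink is initially held at price 0 by an outside source, which never again selects a unit of a program sink.

(ii) Each program source is idle until a prescribed iteration, its *release*, in which it bids with its whole supply unassigned.

(iii) There is an additional sink, the *outlet*, whose free units have a price within $u/50$ of $-4u$. Until the starter bids, and afterwards while a cycle source has a deficit, the outlet accepts all offers and has more free units than the total deficit of the setters and comparators.

(iv) For a released source, all units outside the program sinks and the outlet have expense above $20u$.

Every setter and comparator has an arc of cost $11u$ to the outlet. It can therefore always obtain units at expense $\approx7u$.

A *register* is a sink of demand one. Its *content* is its price minus $8u$. It is *live* if its price is $\approx8u$, and *dead* if its price is $\approx12u$.

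A *setter* has a target sink, a nominal price $\nu\in\{6u,8u,12u\}$, one or two input registers, and an offset $d$. Its cost is $8u-\nu$ to the target and $-4u-d$ to each input. Unless stated otherwise, $d=0$. On release it selects units of the target only, since their expense is at most $2u$. If the least input content is $x$ and $x-d\approx0$, then $w_i=4u+x-d$, and the setter obtains its lot at price

$$\nu+x-d+\eta.\tag{3}$$

If its only input is dead, then $w_i$ is determined by the outlet, and the price is $\approx\nu+3u$. The setter of a register has supply one and $\nu=8u$.

A *chain* is a sequence of registers, each being the input for the next, whose setters are released in successive iterations. In place of an input, the first setter has an arc of cost $4u$ to a private program sink of demand one. By (3), the contents are $\eta,2\eta,3\eta,\dots$. The program begins with two disjoint chains. One is $\Theta_0,\dots,\Theta_m$, where $\Theta_l$ has content $(l+1)\eta$. The other ends in a register $B_0$ of content $(m+2)\eta$.

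Stage 0 consists of $B_0$. For $l=1,\dots,m$, stage $l$ consists of registers $A_l,B_l$, and is computed in the next two iterations:

1. The setters of $A_l$ and $B_l$ are released. Their inputs are the registers of stage $l-1$, and their offsets are $1+d_l$ and $1$, respectively.
2. *Comparator* $l$ is released. It has supply one, cost $-4u+l$ to $A_l$, and cost $-4u$ to $\Theta_l$.

Each register $X$ of a stage has an associated *cycle sink* $X^*$ of demand $6H$. This sink has two setters with input $X$. The *lower* one has supply $H$ and $\nu=6u$. The *upper* one has supply $5H$ and $\nu=12u$. Both are released in the iteration immediately after the stage of $X$ is complete.

When all cycle sinks have been set, the *cycle sources* $P_0,\dots,P_m$ are released together. Their indices are taken modulo $m+1$, and each has supply $5H$. Source $P_l$ has cost 0 to the cycle sinks of stage $l$, its *rear* sinks. For $l<m$, its *front* sinks are $B^*_{l+1}$ and $A^*_{l+1}$, at costs $4u$ and $4u+d_{l+1}$. The only front sink of $P_m$ is $B_0^*$, at cost $4u-m-1$.

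Two iterations later the *starter* is released. It has supply one and cost 0 to $B_0^*$.

PROPOSITION 3

Under (2) and (i)–(iv), a cycle source has a deficit after the starter's bid and after each of the next $T$ iterations. Up to that time, program sources select units only in program sinks and the outlet.

*Proof*

(a) *The registers.* A comparator displaces a setter, which may then disturb other registers. This does not affect any register before it has been used. Indeed, until comparator $l$ is released, the only released sources adjacent to $\Theta_l,\dots,\Theta_m$ are their own setters, which have no deficit. Likewise, only comparator $l$ can bid for $A_l$ or $B_l$ between the iteration that sets them and the iteration that reads them.

Let $v_l$ be the least content in stage $l$ when the stage is complete. We claim that

$$v_l=r_l+(l+1)\eta-l,\qquad\text{where }0\le r_l\le d_l.\tag{4}$$

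This holds for $l=0$ with $r_0=(m+1)\eta$. Assume it for $l-1$. By (3), $B_l$ receives the content $r_{l-1}+(l+1)\eta-l$, and $A_l$ receives $d_l$ less. For the comparator, the expense of $A_l$ minus that of $\Theta_l$ is therefore $r_{l-1}-d_l$.

- If it selects $\Theta_l$, then $r_{l-1}\ge d_l$, the register $A_l$ stays live, and $r_l=r_{l-1}-d_l$.
- If it selects $A_l$, then $r_{l-1}\le d_l$. Its level is $\approx8u$, so $A_l$ becomes dead, and $r_l=r_{l-1}$.

Since $d_{l-1}=2d_l$, both cases give (4). All live contents have absolute value at most $u/25$. Also $\eta\le u/200$ and $d_0\le3u/200$. These bounds justify every use of $\approx$ in the proof.

Call $X^*$ live or dead according to the state of $X$ when it is read. If $X$ is live with content $x$, the lots of $X^*$ have prices $6u+x+\eta$ and $12u+x+\eta$. If it is dead, their prices are $\approx9u$ and $\approx15u$.

(b) *The collision.* On release, $P_l$ sees the following approximate expenses.

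| Lot | Live rear | Dead rear | Live front | Dead front |
|---|---|---|---|---|
| Lower | $6u$ | $9u$ | $10u$ | $13u$ |
| Upper | $12u$ | $15u$ | $16u$ | $19u$ |

It selects the lower lots of all its rear sinks and of its live front sinks, between $2H$ and $4H$ units in total. The remainder comes from the cheapest rear upper lot, and does not exhaust it. Hence

$$w_{P_l}=12u+v_l+\eta,\qquad h_{P_l}=16u+v_l+2\eta.\tag{5}$$

For $l<m$, its offer to $B^*_{l+1}$ is $12u+v_l+2\eta$, which exceeds the price of the upper lot by exactly one. The same is true at a live $A^*_{l+1}$, where both numbers are smaller by $d_{l+1}$. By (4), the offer of $P_m$ to $B_0^*$ is $12u+(m+3)\eta+r_m+1$, which exceeds the price of the upper lot by $r_m+1$. Thus every front offer exceeds the price of the upper lot by an amount in $[1,s]$, where

$$s=d_m+1,\qquad Ts=d_0+T\le u/50.\tag{6}$$

A live sink receives offers for between $2H$ and $5H$ units and accepts all of them. It displaces its lower lot and at least $H$ units of its upper lot. A dead sink receives one offer for $H$ units, and displaces its lower lot. No cycle source now has a deficit.

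In the next iteration, each upper setter that lost units has deficit at least two. Its input has only one unit, so it selects units of the outlet, and its level becomes $\approx11u$. Its remaining lot in the cycle sink then has price $\approx15u$. From the collision onward, no setter selects a unit of a cycle sink, because the expense of such a unit exceeds $7.5u$.

(c) *The slow cycle.* The starter takes one unit from the front lot of $P_m$, at a price above $20u$. We claim that after $t\le T$ further iterations:

- exactly one cycle source has a deficit, and this deficit is one;
- each front lot of a cycle source has at least $H-1-t$ units;
- no cycle source has raised its level by more than $ts$ above (5).

Assume this for some $t<T$, and let $P_l$ have the deficit. By (6), the front lots of $P_{l-1}$ have expense $\approx12u$ for $P_l$. Every other unit that $P_l$ does not hold has expense above $14u$. It therefore takes one unit from $P_{l-1}$.

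Consider the lot of $P_{l-1}$ in the sink that determined (5). It has at least two units, and its price exceeds the value of $w_{P_l}$ in (5) by at most $s+ts$. The bid has no exempt sink, since $P_l$ holds both front and rear lots. Its level is therefore at most $(t+1)s$ above (5), which completes the induction. All units selected in (a)–(c) have expense below $20u$, so (iv) gives the last assertion. Q.E.D.

KEEPING THE PROGRAM AT REST

Let $S$ be the total supply of the program sources, and put $\theta=4u+\omega+2$. A *block of scale $u$* consists of two identical halves. Each half contains a program, its outlet of demand $S$, a sink of demand $S$ called the *gate*, and the following nodes.

- For each program sink $j$, a *filler* of supply $\beta_j$. Its costs are 0 to $j$, which is its *home*, 2 to the gate, and $u$ to the outlet.
- For each program source $i$, a *fuse* of sinks $q_1,\dots,q_L$, each of demand $\alpha_i$. For each $k<L$, a *relay* of supply $\alpha_i$ has cost 0 to its home $q_k$ and cost 2 to $q_{k+1}$. The sink $q_L$ is the home of $i$, at a cost 2 below the least cost of $i$ to a program sink.
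- A *distributor* of supply $S$. Its costs are 0 to the gate, which is its home, and 2 to the first sink of every fuse.
- A *trigger* of supply $S$. Its costs are 0 and 1 to its own gate and the other gate, and $\theta$ and $\theta+2$ to its own outlet and the other outlet.

A source that is to be released in step $k\ge1$ of the program has a fuse of length $L=k+6$. The block has $O(m^2)$ nodes and arcs, and total supply $O(m^2T)$. Sending each trigger to its outlet and every other source home gives a feasible flow.

We say that the block is *at rest with drift $D$* if all sinks except the outlets have a common price, and both outlets have a price lower by $D$.

PROPOSITION 4

Suppose that a phase of the Jacobi algorithm starts with the block at rest with drift $D\in[0,2T-2]$.

(a) One of two cases occurs. Either $\epsilon\ge\theta-2-D$ and the block ends the phase at rest with drift $\max\{D,\theta-\epsilon\}\le D+2$, or $\epsilon\le\theta-2-D$ and a trigger takes its gate in iteration 2. In the second case we say that the block *fires*.

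(b) If the block fires and $\epsilon\ge4u$, the phase has more than $T$ iterations.

(c) If $\epsilon\le u/(2T)$, the phase has more than $T$ iterations.

*Proof*

(a) In iteration 1, every source except the triggers selects its home and raises the price by $\epsilon+2$. Each trigger offers an increase of $\epsilon+1$ for its gate, and loses. Shift the prices so that all homes have price 0. The outlets then have price $-(\epsilon+2+D)$.

In iteration 2, a trigger sees the expenses $0,1$ at the gates and $x,x+2$ at the outlets, where $x=\theta-2-D-\epsilon$. It selects either all of its own gate, which requires $x\ge0$, or all of its own outlet, which requires $x\le0$. If both triggers select their outlets, the block is completely assigned. The outlets then have price $\min\{0,x+2\}+\epsilon-\theta=-\max\{D,\theta-\epsilon\}$.

(b) Here (2) holds. Consider a half whose trigger takes its gate, necessarily at a price of at least ε. In iteration 3, the distributor takes the first sink of every fuse. Each displaced relay then takes the next sink, at a price exceeding that of its home by $\epsilon-2$. A program source with a fuse of length $L$ is thus released in iteration $L+3$. Its home then has price above $30u$ and cost above $-5u$. This gives (ii) and (iv).

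We verify (i) and (iii) by induction on the iterations, together with proposition 3. As long as no program source selects its home and no filler selects the gate, the triggers and the distributor do not bid again, and neither does a relay that has moved. In particular, no flow passes between the halves. All sinks of our half except the outlet are full, so the number of free units of the outlet equals the total deficit of the half. From iteration 4 on, one unit of this deficit belongs to a relay of the starter, to the starter, or to a cycle source. Since $\eta+2+D\le u/50$, this gives (iii). A displaced filler has negative expense only at the outlet and goes there, which gives (i). Proposition 3 now applies.

(c) Shift the initial prices so that the homes have price 0, and shift each source's costs so that the least is 0. Every arc to an outlet then has cost at least $u$. Each source has two sinks, neither an outlet, with costs at most 2 and total demand larger than its supply.

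If all units outside the outlets have price at most $y$, then every bidder has $w_i\le y+2$, and all offers are at most $y+2+\epsilon$. In the first $T$ iterations we therefore have $w_i\le T(\epsilon+2)<u-D$. No unit of an outlet is selected in these iterations. Q.E.D.

COVERING ALL SCHEDULES

PROPOSITION 5

For each $m\ge2$ there is a feasible transportation problem with integer data, $O(m^4)$ nodes and arcs, $C=O(m^24^m)$ and $U=O(m^42^m)$, with the following property. For every schedule containing a value $\epsilon\le C/3$, and every resolution of ties, the Jacobi algorithm performs at least $2^m$ iterations.

*Proof*

Define

$$u_1=400mg,\qquad u_{k+1}=u_k+g\left\lfloor\frac{u_k}{400mg}\right\rfloor,$$

and let $R$ be the first index with $u_R\ge8Tu_1$. Since $u_{k+1}\ge(1+1/(800m))u_k$, we have $R=O(m^2)$. The problem is the disjoint union of the blocks of scales $u_1,\dots,u_R$. It has the stated size, and $C=11u_R$. If $\theta_k$ denotes the parameter θ of block $k$, then

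$$4u_{k+1}\le\theta_k-2.\tag{7}$$

We may assume that the schedule has fewer than $T$ phases. Every block starts at rest with drift 0. By proposition 4(a), it stays at rest with drift at most $2T-2$ until it fires. Since $C/3<\theta_R-2T$, block $R$ fires in some phase. Consider the first such phase, with parameter ε.

Every earlier value in the schedule is at least $\theta_R-2T$, which exceeds $\theta_k$ for all $k<R$. The other blocks therefore enter this phase at rest with drift 0. There are three cases.

- If $\epsilon\ge4u_R$, proposition 4(b) applies to block $R$.
- If $4u_k\le\epsilon<4u_{k+1}$ for some $k<R$, then block $k$ fires by (7), and proposition 4(b) applies to it.
- If $\epsilon<4u_1$, then $\epsilon\le u_R/(2T)$, and proposition 4(c) applies to block $R$.

In each case the phase has more than $T$ iterations. Q.E.D.

The bound is $2^{\Omega(n^{1/4})}$ and $\Omega(U/\log^4U)$. In particular, it applies to every schedule that ends below the optimality threshold $1/K$ of [3].

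## 5. A problem that is hard for every bidding order

Collisions can be avoided by letting one source bid at a time. We next show that a cubic number of iterations can remain necessary.

PROPOSITION 6

For each $\ell\ge10$ there is a feasible problem with $O(\ell)$ nodes, maximum degree three, $C=20$, and supplies in $\{1,\ell^3+2\}$, with the following property. A phase with zero initial prices and $\epsilon=C/2$ takes more than $\ell^3$ iterations, for every choice of bidders and every resolution of ties.

*Proof*

Put $H=\ell^3+2$, $\Lambda=20\ell+100$, $L=2\Lambda/5$, $r=\Lambda+L$ and $\epsilon=10$. The network has three parts.

- The *ring* has sinks $z_1,\dots,z_\ell=z_0$ and $y$. For $1\le i\le\ell$, source $R_i$ has cost 0 to $z_{i-1}$ and cost $\gamma_i$ to $z_i$, where $\gamma_i=5$ for $i\le3$ and $\gamma_i=10$ otherwise. Source $R_\ell$ also has cost 40 to $y$. Source $Y$ has cost 0 to $y$ and cost 40 to $z_{\ell-1}$.
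- The *path* has sinks $o_0=z_0,o_1,\dots,o_r$. For $1\le k\le r$, source $S_k$ has cost 0 to $o_{k-1}$ and cost $g_k$ to $o_k$, where $g_k=-1$ for $k\le\Lambda$ and $g_k=40$ otherwise.
- The *tail* has sinks $t_0,\dots,t_{2\Lambda}$. For $1\le k\le2\Lambda$, source $V_k$ has cost 0 to $t_{k-1}$ and cost 40 to $t_k$. The path source $S_r$ also has cost 40 to $t_0$.

Supplies and demands are one in the tail and $H$ elsewhere, except that $o_r$ has demand $H-1$. A feasible flow sends $R_i$ to $z_i$, $Y$ to $y$, $S_k$ to $o_k$ and $V_k$ to $t_k$, with the last unit of $S_r$ going to $t_0$. Subtracting 20 from all costs of each source that has a cost of 40 gives $C=20$. We work with the unshifted costs.

(a) *Closing the ring.* Until $S_r$ selects $o_r$ or $t_0$, every bid outside the tail is for a whole sink. Until $S_1$ selects $o_0$, the ring sees only *opening* bids, of $R_i$ for $z_{i-1}$ and of $Y$ for $y$. Those of $R_\ell$ and $Y$ are at most 100, whatever the price of $o_0$. For $i<\ell$, that of $R_i$ is at most $p(z_i)+20$. Thus all opening bids are below Λ.

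When $S_k$ bids, $o_k$ is free or held by $S_{k+1}$. For $k>1$, the sink $o_{k-1}$ is then free or held by $S_{k-1}$. The offer of $S_k$ is

$$p(o_{k-1})+10-g_k\ \text{ for }o_k,\qquad\text{or}\qquad p(o_k)+10+g_k\ \text{ for }o_{k-1}.\tag{8}$$

Call these *forward* and *backward* offers. Until $S_1$ has taken $o_0$ and lost it again, induction in (8) bounds a forward offer for $o_{r-1}$ by $12\Lambda-30(L-1)=30$. During this time $S_r$ bids only backward, so the phase cannot end. Also by (8), a backward offer for $o_{\Lambda+k}$ is at most $50(L-k)$.

Let $P$ be the first offer of $S_1$ for $o_0$. For $k\le\Lambda$, source $S_k$ bids backward only if $o_k$ is held by $S_{k+1}$, and that lot cannot change while $S_k$ holds $o_{k-1}$. Hence at this moment $p(o_k)=P-9k$ for $1\le k\le\Lambda$. Since $50L=20\Lambda$, we obtain $9\Lambda\le P\le29\Lambda$.

Now $R_1,\dots,R_{\ell-1}$ take $z_1,\dots,z_{\ell-1}$ in turn, because each of these sinks has received at most an opening bid. The prices are $P+5,P+10,P+15,\dots,P+15$. Source $R_\ell$ may next take $y$ at price $P-20$, but in any case $Y$ takes it at price $P+65$. Then $R_\ell$ takes $o_0$ at price $P+15$. Each $R_i$ now holds all of $z_i$.

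(b) *Filling the path.* By (8), the sources $S_1,\dots,S_\Lambda$ move forward in turn, and $o_\Lambda$ reaches a price of at least $P+11\Lambda\ge50L$. Inductively, $S_{\Lambda+k+1}$ sees an expense of at least $50L-30k$ behind it and at most $40+50(L-k-1)$ ahead. It moves forward, and its offer beats any simultaneous backward offer. Finally $S_r$ fills $o_r$. No ring source bids in the meantime. From then on, the sources outside the tail have total deficit at most one.

(c) *The slow rise.* Suppose that the phase has at most $\ell^3$ iterations. Then each $R_i$ always keeps at least two units of $z_i$. Let $h_i$ be its level and $x_i=h_i-\gamma_i$ the price of that lot, with indices taken cyclically. By proposition 1(c),

$$\sigma_i:=x_{i-1}+10-h_i\ge0,\qquad\sum_i\sigma_i=15.\tag{9}$$

Let $i\le\ell-2$. For $R_i$, the lot of $R_{i-1}$ in $z_{i-1}$ has expense $h_i-10+\sigma_i$. A lot of $R_{i+1}$ in $z_i$ has expense $h_i+10-\sigma_{i+1}$, which is larger by (9). Thus $R_i$ never selects a unit of $z_i$.

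It follows that the bids of $R_{\ell-2},\dots,R_2$ occur in *passes*, in this order, and a complete pass takes at least $\ell-3$ iterations. A pass replaces $x_i$ by the previous value of $x_{i-1}$, for $4\le i\le\ell-2$. By (9), we always have $x_3\le x_\ell+15$ and $x_\ell\le x_{\ell-2}$. Therefore $\ell-5$ passes raise $x_{\ell-2}$ by at most 15. At most $3\ell+1$ such groups of passes can begin, so at termination

$$p(o_0)\le x_\ell\le x_{\ell-2}\le29\Lambda+15+15(3\ell+1)<33\Lambda.$$

On the other hand, in every feasible flow $V_k$ holds $t_k$, $S_k$ holds $o_k$, and $S_r$ holds $t_0$. By (1), we obtain successively $p(t_0)\ge60\Lambda$, $p(o_\Lambda)\ge60\Lambda$ and $p(o_0)\ge49\Lambda$. This is a contradiction. Q.E.D.

Thus, with the initial ε of [3], no bidding order or data structure for carrying out these bids improves the estimate $O(n^3\log(CK))$ by more than its logarithmic factor. Assignment problems with the same degree and cost bounds take only $O(n^2\log n)$ time [5].

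## 6. Adaptive scaling

Both lower bounds use the fact that ε is constant during a phase. We now show that this assumption cannot be dropped. Given a nominal value $\epsilon_0>0$, put $J=\lfloor\log_2U\rfloor+1$ and $\delta=\epsilon_0/J$. In an iteration that starts with total deficit $e$, use

$$\epsilon=\epsilon_0+\delta\bigl(1+\lfloor\log_2(U/e)\rfloor\bigr).\tag{10}$$

Then ε is nondecreasing and at most $2\epsilon_0$. The proof below uses the standard price bound for scaling methods [5,8], and weights price changes by deficits, in the spirit of excess scaling [1].

PROPOSITION 7

Suppose that the initial prices satisfy $\epsilon'$-CS with some feasible flow. Then a phase of the Jacobi algorithm with rule (10) has at most $2N+4nKJ(2+\epsilon'/\epsilon_0)$ iterations.

*Proof*

Let $\pi_i=\min_{j\in A(i)}(c_{ij}+p_j)$, and mark initial values by a superscript 0. Put $h_i^0=\pi_i^0$ and $\lambda_i=\min\{h_i,\pi_i+\epsilon\}$, where ε is the value last used, initially $\epsilon_0$. The $\lambda_i$ are nondecreasing, and by (1),

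$$\lambda_i-c_{ij}-p_j\le\epsilon\ \text{ on all arcs},\qquad\lambda_i-c_{ij}-p_j\ge0\ \text{ if }f_{ij}>0.\tag{11}$$

Let primes denote values after an iteration. Then

$$\lambda_i'\ge c_{ij}+p_j+\epsilon\quad\text{if $i$ selects a unit of $j$},\tag{12}$$

$$\lambda_i'\le c_{ij}+p_j'\quad\text{if $i$ loses or is refused a unit of $j$}.\tag{13}$$

Inequality (12) follows from proposition 1, since only $j$ can be exempt. Inequality (13) follows from the assignment rule.

Put $\Delta=K(2\epsilon_0+\epsilon')$, and let $f^*$ be the feasible flow in the hypothesis. If $i$ has a deficit, a decomposition of $f^*-f$ gives a simple path from $i$ to a sink with free units, whose price has not changed. Across a forward arc $(k,j)$ of the path, the rise of $\lambda_k$ exceeds that of $p_j$ by at most $2\epsilon_0+\epsilon'$. Across a backward arc, the rise of the price is at most that of the source's λ. Hence $\lambda_i\le\lambda_i^0+\Delta$.

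Call a bid *final* if it leaves $\lambda_i>\lambda_i^0+\Delta$. After such a bid the source never has a deficit, so there are at most $N$ final bids. Define

$$\bar\lambda_i=\min\{\lambda_i,\lambda_i^0+\Delta\},\qquad\bar p_j=\min\{p_j,p_j^0+\Delta\}.$$

Since $\lambda_i^0\le c_{ij}+p_j^0$, these truncated values satisfy (13) and the first part of (11). They also satisfy (12) for nonfinal bids.

Consider a maximal period of iterations $t=0,\dots,L-1$ with constant ε. Its total deficits lie in some interval $(E/2,E]$. Let φ be its number of final bids. Let $x_i(t)$ and $y_j(t)$ be the rises of $\bar\lambda_i$ and $\bar p_j$ in its first $t$ iterations, and let $\tau_{ij}=\bar\lambda_i-c_{ij}-\bar p_j$ at its start. By (10) and (11), $\tau_{ij}\le\epsilon-\delta$.

Let $q_{ij}(t)$ count the units selected in nonfinal bids, and let $r_{ij}(t)$ count the units lost or refused. An omitted index or argument denotes summation, so $q$ is the total number of units selected in nonfinal bids. Adding (12) and (13) with these weights gives

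$$\epsilon q\le\sum_{i,j}\tau_{ij}(q_{ij}-r_{ij})+\sum_{i,t}\bigl(q_i(t)-r_i(t)\bigr)x_i(t+1)+\sum_{j,t}\bigl(r_j(t)y_j(t+1)-q_j(t)y_j(t)\bigr).$$

We bound the three sums in turn.

(a) If $q_{ij}<r_{ij}$, then $f_{ij}>0$ at the start of the period. Since $i$ has a deficit later, $\lambda_i$ was not then truncated, so $\tau_{ij}\ge0$. The first sum is therefore at most $(\epsilon-\delta)q$.

(b) In the Jacobi algorithm, $q_i(t)\le e_i(t)$ and $r_i(t)=e_i(t+1)$. Summation by parts bounds the second sum by $E\sum_ix_i(L)$.

(c) We have $r_j(t)\le E$, and $r_j(t)-q_j(t)$ is at most the number of units of $j$ selected in final bids at time $t$. The third sum is therefore at most $E\sum_jy_j(L)+\varphi E\Delta$.

Put $\rho=\sum_ix_i(L)+\sum_jy_j(L)$. We have shown that $\delta q\le E(\rho+\varphi\Delta)$. Since $q\ge LE/2-\varphi E$, it follows that

$$L\le2\varphi+2(\rho+\varphi\Delta)/\delta.$$

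Over all periods, the numbers φ sum to at most $N$, and the numbers ρ to at most $n\Delta$. The phase therefore has at most $2N+4n\Delta/\delta$ iterations. Q.E.D.

For $C\ge1$, start with zero prices and $\epsilon_0=C$, and halve $\epsilon_0$ between phases until a phase has been run with $2\epsilon_0<1/K$. Every phase has $\epsilon'\le4\epsilon_0$. For integer costs, a feasible flow satisfying (1) with $\epsilon<1/K$ is optimal [3, proposition 4]. We thus obtain an optimal flow in $O(nK\log(2U)\log(2CK))$ iterations.

## 7. Conclusions

The Jacobi transportation auction can need a number of iterations nearly proportional to the total supply, however ε is chosen between phases. The cause is that simultaneous offers can displace a lot while outbidding it by much less than ε. With the initial ε of [3], changing the bidding order still leaves a cubic lower bound on sparse networks. A logarithmic number of small increases of ε within each phase makes the Jacobi algorithm polynomial, and gives a nearly quadratic number of iterations when the data are polynomially bounded. We have not tried to optimize the exponent $1/4$, and we leave open whether the cubic bound for all bidding orders also holds for all schedules.
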